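\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{mylem}[thm]{Lemma}
\newtheorem{myprop}[thm]{Proposition}
\newtheorem{myrem}{Remark}

\title{Learning Robust Fairness via Divergence-Guided Sampling:\\
Near-Optimal Sample Complexity and a Threshold at Factor Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially trained models are often much less robust on some classes than on others, and their class-wise training performance can be a poor guide to their test performance.
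In this work, we determine, up to logarithmic factors, how many examples are needed to minimize the worst-class robust error.
For $K$ classes, any hypothesis set of graph dimension $V$, and any threat model, a randomized classifier comes within $\epsilon$ of the best hypothesis using $\widetilde{\mathcal O}((V+K)/\epsilon^2)$ examples in total.
The method requests new data from the classes whose validation error diverges from their training error.
In contrast, a deterministic classifier needs $\Omega(VK/\epsilon^2)$ examples, even if it is improper, the data are atomless, and the attack is an $\ell_2$ or $\ell_\infty$ ball.
On atomless data, neither robustness nor fairness alone incurs this factor $K$.
The factor persists for every approximation ratio below two and disappears at two.
Without an adversary, our method solves agnostic multi-distribution learning with $\mathcal O((V\ln K+K\ln(K/\delta))/\epsilon^2)$ examples, replacing the polylogarithmic overhead of earlier algorithms by a single logarithm.
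\end{abstract}

\section{Introduction}

A classifier that must withstand adversarial perturbations is only as reliable as its most vulnerable class.
\citet{xu2021robust} observed that adversarial training can achieve a good average robust accuracy while leaving some classes nearly unprotected.
The resulting problem of \emph{robust fairness} is usually posed as minimizing the worst-class robust error, and is usually attacked by reweighting the classes during training \citep{xu2021robust,li2023wat}.

\citet{jin2025enhancing} pointed out a statistical weakness of this approach: the class that is worst on the training set need not be the worst on the test set.
They studied this training--test divergence through a PAC-Bayesian bound on the robust confusion matrix, and proposed a spectral regularizer.
Their bound compares the complexity of the whole model with the size of the \emph{smallest class}.
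It therefore asks every one of the $K$ classes to supply enough data to train the entire model.
Is this cost an artifact of the analysis, or is it the price of robust fairness?

Recent theory suggests that it should be avoidable.
Robustness alone is essentially free: a VC class can be learned against any threat model with a sample size linear in its dimension \citep{montasser2026bagging,hanneke2026optimal}.
Fairness alone is almost free: if the learner chooses which distribution to sample, the number of distributions is added to the dimension instead of multiplying it \citep{peng2024sample,zhang2024optimal}.
However, these results do not combine.
The first group concerns a single distribution, and the second relies on uniform convergence, which fails for the robust loss \citep{montasser2019vc}.

In this work, we answer the question, as summarized in Tab.~\ref{tab:1}.
The factor $K$ can be removed, but two things are necessary.
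First, the learner must decide adaptively where to collect data; no loss or regularizer can replace this in the worst case.
Second, it must either return a randomized classifier or accept twice the optimal error.

\begin{table}[h]
\centering
\caption{Total number of examples, up to logarithmic factors, that is necessary and sufficient for worst-class robust error $c\cdot\opt+\epsilon$, with $K$ classes, graph dimension $V$, and fixed ratio $c$.}
\label{tab:1}
\vspace{1mm}
\begin{tabular}{llccc}
\toprule
Sampling & Output & $c=1$ & $1<c<2$ & $c>2$\\
\midrule
Fixed class sizes & Either kind & $VK/\epsilon^2$ & $VK/\epsilon$ & $VK/\epsilon$\\
On demand & Deterministic & $VK/\epsilon^2$ & $VK/\epsilon$ & $(V+K)/\epsilon$\\
On demand & Randomized & $(V+K)/\epsilon^2$ & $(V+K)/\epsilon$ & $(V+K)/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are the following:
\begin{itemize}
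\item We develop a sampling rule that closes the training--test divergence on all classes at once while paying for the model only once, up to logarithms. It yields near-optimal worst-class robust learning for every hypothesis set and threat model. (Sec.~\ref{sec:upper})
\item We prove that deterministic robust fairness costs an extra factor $K$ exactly when the approximation ratio is below two. (Sec.~\ref{sec:lower})
\item As a by-product, we obtain a short solution to the multi-distribution learning problem of \citet{awasthi2023open}, with a bound sharper than those of \citet{peng2024sample} and \citet{zhang2024optimal}. (Prop.~\ref{prop:clean})
\end{itemize}

\section{Preliminaries}

\textbf{Basic setting.}
Let $\X$ be an input set and $\Y=\{1,\dots,K\}$ a label set, with $K\ge2$.
We write $\D_j$ for the unknown distribution of an example $(x,j)$ of class $j$.
The \emph{graph dimension} of $\Hc\subseteq\Y^\X$ is the VC dimension of the sets $\{(x,y):h(x)\ne y\}$, $h\in\Hc$.
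Throughout, it is at most $V$, where $V\ge1$.
It equals the VC dimension when $K=2$, and is within a factor $\mathcal O(\ln K)$ of the Natarajan dimension \citep{bendavid1995}.
The letter $C$ denotes an absolute constant that may change between occurrences, and $(a)_+=\max\{a,0\}$.
We make the usual measurability assumptions.

\textbf{Adversarial setting.}
A threat model assigns to each $x$ an arbitrary set $\U(x)\subseteq\X$ containing $x$.
The clean setting is $\U(x)=\{x\}$.
The robust loss and class-wise robust errors of $f:\X\to\Y$ are
\[
\ell(f,(x,y))=\one[\exists x'\in\U(x):f(x')\ne y],\qquad R_j(f)=\E_{z\sim\D_j}\ell(f,z).
\]
We write $\hat R_j(f)$ for the average loss on the training examples of class $j$.
Let the adversary choose a misclassified perturbation whenever one exists.
The robust confusion matrix $\C^f$ has zero diagonal, and its $(i,j)$ entry is the probability that an attacked example of class $j$ receives label $i$.
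Its column sums are the $R_j(f)$, so the worst-class robust error is $\|\C^f\|_1=\max_jR_j(f)$, as in \citet{jin2025enhancing}.

\textbf{Gibbs classifiers.}
A randomized, or Gibbs, classifier is a distribution $Q$ over classifiers.
We set $\C^Q=\E_{f\sim Q}\C^f$ and $R_j(Q)=\E_{f\sim Q}R_j(f)$.
Thus the adversary sees the drawn classifier before attacking.
Let $\mathrm{vote}(Q)$ be the plurality vote, with a fixed rule for ties.
It is robustly correct on any example on which more than half of $Q$ is robustly correct.
By Markov's inequality,
\begin{equation}
\label{eq:vote}
R_j(\mathrm{vote}(Q))\le 2R_j(Q).
\end{equation}

\textbf{Concentration.}
If $\xi\in[0,1]$ has mean $R$ and $\lambda\in(0,1]$, then
\begin{equation}
\label{eq:mgf}
\E\exp\big(\lambda[\xi-(1+\lambda)R]\big)\le1,\qquad
\E\exp\Big(\tfrac{\lambda}{1+\lambda}[R-(1+\lambda)\xi]\Big)\le1.
\end{equation}
Both follow from $\E e^{a\xi}\le\exp((e^a-1)R)$, using $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.
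We also use two classical facts.
The first is the $\epsilon$-net theorem.
The second follows from symmetrization, Dudley's entropy bound and the bounded differences inequality.

\begin{thm}[\citet{blumer1989,boucheron2013}]
\label{thm:vc}
Let $\mathcal A$ be a family of sets of VC dimension at most $V$.
\begin{enumerate}
\item[(i)] With probability at least $31/32$, an i.i.d.\ sample of size $\lceil CV\rceil$ meets every $A\in\mathcal A$ of probability greater than $1/32$.
\item[(ii)] If $z_1,\dots,z_n$ are independent, then with probability at least $1-\delta$, every $A\in\mathcal A$ satisfies
$\sum_i(\pr(z_i\in A)-\one[z_i\in A])\le C\sqrt{n(V+\ln(1/\delta))}$.
\end{enumerate}
\end{thm}

\textbf{Problem definition.}
Let $\opt=\inf_{h\in\Hc}\|\C^h\|_1$.
The learner knows $\Hc$ and $\U$.
It samples \emph{on demand} if it repeatedly chooses a class, based on what it has seen, and receives a fresh example of that class.
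It uses \emph{fixed class sizes} if the numbers of examples are specified in advance.
For all $\D_1,\dots,\D_K$, it must use at most $m$ examples and, with probability at least $2/3$, return a classifier with worst-class robust error at most $c\cdot\opt+\epsilon$.
The output may be improper, that is, it need not belong to $\Hc$.
The \emph{sample complexity} is the least such $m$, in the worst case over $\U$ and over $\Hc$ of graph dimension at most $V$.
We bound it from above in Sec.~\ref{sec:upper} and from below in Sec.~\ref{sec:lower}.

\section{Worst-class robust error and divergence-guided sampling}
\label{sec:upper}

This section states the main theorem and develops its upper bounds, in two steps.

The first step bounds the \emph{total} divergence.
A model may overfit any one class badly, but the sum of the class-wise divergences, weighted by class size, is at most a fixed budget.
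For the robust loss this holds after the trained hypothesis is replaced by a compressed version.

The second step turns this total bound into a bound for every class.
We double the training set of a class whenever its accumulated divergence crosses a threshold.
The budget pays for the doublings.
Since no class can be doubled more than $\mathcal O(\ln K)$ times, no class accumulates much divergence.

\begin{myrem}[Difference with previous work]
The algorithms of \citet{peng2024sample} and \citet{zhang2024optimal} weight distributions by their errors, and use uniform convergence over a fixed class.
We allocate data by the difference between validation and training error, and need only the total bound.
This admits improper training rules.
The weak robust learner behind our compression step is the bagging learner of \citet{montasser2026bagging}; we claim no novelty for it.
To our knowledge, the analysis of the sampling rule and the threshold at ratio two are new.
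\end{myrem}

\begin{thm}
\label{thm:main}
Fix $c\ge1$ with $c\ne2$.
For $V\ge16$, $K\ge10$ and $0<\epsilon\le\epsilon_0(c)$, the sample complexity is given by Tab.~\ref{tab:1}, up to constants depending on $c$ and a factor $\mathcal O(\ln^3(VK/\epsilon))$.
For $c=2$, a deterministic classifier can be learned on demand from $\widetilde{\mathcal O}((V+K)/\epsilon^2)$ examples.
The lower bounds already hold for $\ell_p$ balls of any positive radius, for every $2\le p\le\infty$.
\end{thm}

\emph{Proof.}
The upper bounds are Prop.~\ref{prop:robust}, with $\lambda=\epsilon$ for $c\in\{1,2\}$ and a constant $\lambda=\lambda(c)$ otherwise, after rescaling $\epsilon$.
The lower bounds are Props.~\ref{prop:det} and \ref{prop:basic}.
\hfill$\square$

\medskip
A \emph{base algorithm} is any map from training sets to $\Hc$.
It may use any loss, reweighting scheme or regularizer.

\begin{myprop}
\label{prop:robust}
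Let $\lambda\in(0,1]$, $\epsilon,\delta\in(0,\frac12]$ and $L=\ln\frac{VK}{\lambda\epsilon\delta}$.
For every threat model and base algorithm, there is a procedure that requests at most
\[
\mathcal O\Big(\frac{VL^2\ln K+K\ln(K/\delta)}{\lambda\epsilon}\Big)
\]
examples, runs the base algorithm on training sets $\St_1\subseteq\dots\subseteq\St_T$ to obtain $h_1,\dots,h_T$, and returns a Gibbs classifier $Q$.
With probability at least $1-\delta$, every class $j$ satisfies
\begin{equation}
\label{eq:main}
\underbrace{R_j(Q)}_{\textbf{Robust test error}}\le(1+\lambda)\underbrace{\frac1T\sum_{t=1}^T\hat R_j^{\St_t}(h_t)}_{\textbf{Robust training error}}+\;\epsilon.
\end{equation}
If the base algorithm minimizes $\max_j\hat R_j(h)$ over $\Hc$, then with the same probability
\begin{equation}
\label{eq:opt}
\|\C^Q\|_1\le(1+\lambda)\opt+\epsilon,\qquad
\|\C^{\mathrm{vote}(Q)}\|_1\le2(1+\lambda)\opt+2\epsilon.
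\end{equation}
Finally, $\mathcal O(VL^2/(\lambda\epsilon))$ examples \emph{from each class} suffice to find a deterministic $f$ with $\|\C^f\|_1\le(1+\lambda)\opt+\epsilon$, with probability at least $1-\delta$.
\end{myprop}

\emph{Proof.} See Sec.~\ref{sec:sketch} and App.~\ref{app:upper}.
\hfill$\square$

\medskip
In the clean setting no compression is needed, and the factor $L^2$ disappears.

\begin{myprop}
\label{prop:clean}
In the clean setting, let $\D_1,\dots,\D_K$ be arbitrary distributions of labeled examples, over any label set, and let $\epsilon,\delta\in(0,\frac12]$.
Using
\[
\mathcal O\Big(\frac{V\ln K+K\ln(K/\delta)}{\epsilon^2}\Big)
\]
examples, one can find a distribution $Q$ over $\Hc$ such that, with probability at least $1-\delta$,
$\max_jR_j(Q)\le\inf_{h\in\Hc}\max_jR_j(h)+\epsilon$.
\end{myprop}

\emph{Proof.} See App.~\ref{app:upper}.
\hfill$\square$

\begin{myrem}
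With $\lambda=\epsilon$, (\ref{eq:main}) bounds the divergence of every class by $\widetilde{\mathcal O}(\sqrt{(V+K)/m})$, where $m$ is the total number of examples.
For ReLU networks with $W$ weights and depth $D$, counting sign patterns gives $V=\widetilde{\mathcal O}(WD)$ \citep{bartlett2019}.
No weight norm, margin or attack radius enters the bound.
The guarantee concerns $Q$, not the individual networks $h_t$.
\end{myrem}

\subsection{Sketch of Proof}
\label{sec:sketch}

The robust loss class of $\Hc$ can have infinite VC dimension even when $V=1$ \citep{montasser2019vc}.
We therefore begin by replacing a hypothesis with a classifier that is described by a few training examples.

\begin{mylem}
\label{lem:compress}
For every integer $M\ge1$ there are $s\le CV\ln(2M)$ and a map $\rho$ from sequences of examples to classifiers with the following property.
For every set $\St$ of at most $M$ examples and every $h\in\Hc$, there is a sequence $I$ of members of $\St$, of length $s$ or $0$, such that $\ell(\rho(I),z)\le\ell(h,z)$ for all $z\in\St$.
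\end{mylem}

\emph{Proof.} See App.~\ref{app:compress}.
\hfill$\square$

\medskip
Represent the training data of each class by an independent infinite i.i.d.\ list.
A \emph{size vector} $\n=(n_1,\dots,n_K)$ selects the first $n_j$ entries of list $j$.
The next lemma charges for the complexity of the model once for a whole set of classes.

\begin{mylem}
\label{lem:total}
Let $\lambda\in(0,1]$, and let $\mathcal N$ be a fixed collection of pairs $(\n,J)$ with $\sum_jn_j\le M$ and $J\subseteq\{1,\dots,K\}$.
With probability at least $1-\delta$, for every $(\n,J)\in\mathcal N$ and every $f=\rho(I)$ with $I$ a sequence of length $s$ or $0$ from the training set selected by $\n$,
\[
\sum_{j\in J}n_j\big(R_j(f)-(1+\lambda)\hat R_j(f)\big)\le\frac C\lambda\Big(V\ln^2(2M)+\ln\frac{|\mathcal N|}\delta\Big).
\]
\end{mylem}

\emph{Proof.} See App.~\ref{app:compress}.
\hfill$\square$

\medskip
We now describe the sampling rule, which applies to any loss in $[0,1]$ and any $K$ distributions.
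Fix an integer $n_0\ge1$ and put $M=4Kn_0$.
Call $\n$ \emph{admissible} if each $n_j\in\{n_0,2n_0,4n_0,\dots\}$ and $\sum_jn_j\le M$.
The ratios $n_j/n_0$ are positive integers with sum at most $4K$, so there are at most $\binom{4K}{K}\le2^{4K}$ admissible vectors.

A \emph{training rule} maps a training set to a classifier $f$ and \emph{claimed errors} $b_1,\dots,b_K\ge0$.
We say that it has \emph{budget} $\Gamma$ on given lists if
\begin{equation}
\label{eq:budget}
\sum_{j=1}^Kn_j\,(R_j(f)-b_j)_+\le\Gamma\qquad\text{for every admissible }\n.
\end{equation}
For $\lambda\in(0,1]$ and $\epsilon,\delta\in(0,\frac12]$, set
\[
T=\Big\lceil\frac{150\ln(K/\delta)}{\lambda\epsilon}\Big\rceil,\qquad
\beta=\frac{3\ln(K/\delta)}{\ln K},\qquad
\theta=\frac{8\ln(1/\delta)}M,\qquad
B(n)=\frac{\beta+\theta n}\lambda.
\]

\textbf{Divergence-guided sampling.}
Start with sizes $n_j=n_0$ and counters $c_j=0$.
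For $t=1,\dots,T$:
\begin{enumerate}
\item Run the training rule with the current sizes to obtain $f_t$ and $b_{t,1},\dots,b_{t,K}$.
\item For each $j$, draw one validation example $z_{t,j}\sim\D_j$, independent of the lists, and add $\ell(f_t,z_{t,j})-(1+\lambda)b_{t,j}$ to $c_j$.
\item For each $j$ with $c_j>2B(n_j)$, double $n_j$ and reset $c_j$ to zero. If now $\sum_jn_j>M$, abort.
\end{enumerate}
Return the uniform distribution $Q$ on $f_1,\dots,f_T$.
List entries are requested only when Step 1 needs them, so at most $M+KT$ examples are used.

\begin{mylem}
\label{lem:sampler}
Fix lists on which the training rule has budget $\Gamma$, and suppose $M\ge202\,\Gamma\ln(K)/\epsilon$.
With probability at least $1-2\delta$ over the validation examples, the procedure does not abort, and
\[
R_j(Q)\le(1+\lambda)^2\,\frac1T\sum_{t=1}^Tb_{t,j}+\epsilon\qquad\text{for all }j.
\]
\end{mylem}

\emph{Proof.} See App.~\ref{app:sampler}.
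\hfill$\square$

\medskip
Lem.~\ref{lem:total}, applied to the set $J$ of classes whose claims are too low, gives (\ref{eq:budget}) with $b_j=(1+\lambda)\hat R_j(f)$ and $\Gamma=\widetilde{\mathcal O}((V+K)/\lambda)$.
Lem.~\ref{lem:sampler} then yields Prop.~\ref{prop:robust}.

\section{Lower bounds}
\label{sec:lower}

\subsection{Deterministic classifiers and the factor two}

The vote in (\ref{eq:opt}) loses a factor two.
In the clean setting this loss is avoidable on atomless data, because one can cut the input space into tiny cells and draw a separate classifier for each cell \citep[cf.][]{dvoretzky1951,larsen2024}.

\begin{myprop}
\label{prop:pure}
In the clean setting, if the input distributions are atomless measures on $\R^d$, the output of Prop.~\ref{prop:clean} can be made deterministic using $\mathcal O(K\ln^2(K/\delta)/\epsilon^2)$ further examples.
\end{myprop}

\emph{Proof.} See App.~\ref{app:upper}.
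\hfill$\square$

\medskip
An adversary defeats this construction by moving between cells.
The next result shows that every other construction fails too.

\begin{myprop}
\label{prop:det}
Let $V\ge16$, $K\ge10$ and $1\le c<2$, and let $\epsilon>0$ be sufficiently small in terms of $c$.
Let the threat model be the closed $\ell_p$ ball of a given positive radius, where $2\le p\le\infty$.
There are a hypothesis set of graph dimension at most $V$ on a Euclidean space and a family of atomless class distributions with the following property.
Any on-demand learner that returns a deterministic $f$ with $\|\C^f\|_1\le c\cdot\opt+\epsilon$, with probability at least $2/3$ on each member of the family, needs
\[
\Omega(VK/\epsilon^2)\ \text{ examples if }c=1,\qquad
\Omega_c(VK/\epsilon)\ \text{ examples if }1<c<2.
\]
\end{myprop}

\emph{Proof.} See App.~\ref{app:det}.
\hfill$\square$

\medskip
The idea is that a region smaller than the attack radius is indivisible: at most one class can be robustly correct on it.
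We arrange pairs of classes in a chain, with one indivisible region too few.
A deterministic classifier must leave some pair without a region.
Only one pair can afford this, because a hidden feature separates its two classes.
Finding that pair requires solving $\Omega(K)$ separate detection problems.
A Gibbs classifier avoids the search by choosing the deprived pair at random.

\subsection{Fixed class sizes and randomized classifiers}

The remaining lower bounds follow from Assouad's method.
The second one shows that, in the worst case, no training objective removes the factor $K$ when the class sizes are fixed.

\begin{myprop}
\label{prop:basic}
Let $\epsilon\le1/80$, and put $a=2$ if $c=1$ and $a=1$ if $c>1$.
For $\ell_p$ balls of any radius, and even with randomized outputs, the sample complexity is $\Omega((V+K)/\epsilon^a)$ on demand and $\Omega(VK/\epsilon^a)$ with fixed class sizes.
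\end{myprop}

\emph{Proof.} See App.~\ref{app:basic}.
\hfill$\square$

\section{Conclusion}

This work determines the statistical cost of robust fairness up to logarithmic factors.
When the training--test divergence guides data collection, a randomized classifier protects every class with $\widetilde{\mathcal O}((V+K)/\epsilon^2)$ examples.
A deterministic classifier must pay either a factor $K$ in data or a factor two in error.
The results concern worst-case sample size: the robust training rule is not claimed to be computationally efficient, and the instances of Prop.~\ref{prop:det} select one feature among $2^{\Theta(V)}$.
We leave open the exact logarithmic factors and the dependence on $\epsilon$ at $c=2$.

\appendix

\section{Related work}

\textbf{Robust fairness and robust learning.}
\citet{xu2021robust} and \citet{li2023wat} adjust class weights during adversarial training.
\citet{jin2025enhancing} build on the confusion-matrix bound of \citet{morvant2012}.
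These works use a given training set.
For the average robust error, \citet{montasser2019vc} proved that VC classes are learnable, in general only improperly, with a bound that can be exponential in $V$.
\citet{montasser2026bagging} made the dependence linear, and \citet{hanneke2026optimal} obtained optimal rates.

\textbf{Multi-distribution learning.}
On-demand sampling was introduced by \citet{blum2017}.
\citet{chen2018} and \citet{nguyen2018} achieved logarithmic overhead in the realizable case by doubling the weights of distributions that fail a test; our doubling step descends from theirs.
\citet{nguyen2018} also obtained clean approximation ratios slightly above one for randomized outputs and slightly above two for deterministic outputs.
Sampling from the currently worst group was studied by \citet{shekhar2021} and \citet{abernethy2022}.

For ratio one, \citet{haghtalab2022} treated finite hypothesis sets.
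For VC classes, \citet{awasthi2023open} recorded the upper bound
$\mathcal O(\epsilon^{-2}(V+K)\ln K+\min\{VK/\epsilon,\ \epsilon^{-4}V\ln K\})$
and asked for the true rate.
\citet{peng2024sample} obtained $(V+K)/\epsilon^2$ up to a subpolynomial factor, and \citet{zhang2024optimal} up to a factor polylogarithmic in the parameters.
Prop.~\ref{prop:clean} deletes the minimum from the earlier bound with no other loss.

\textbf{Deterministic outputs.}
\citet{zhang2024optimal} proved a lower bound of order $VK/\epsilon^2$ for learners that must return one member of $\Hc$.
\citet{larsen2024} showed that derandomization is computationally hard in general, and possible in the clean setting when the distributions share the conditional law of the label.
Prop.~\ref{prop:det} is a statistical lower bound for all deterministic outputs.

\section{Proofs of Lems.~\ref{lem:compress} and \ref{lem:total}}
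\label{app:compress}

\textbf{Proof of Lem.~\ref{lem:compress}.}
We give the bagging argument of \citet{montasser2026bagging} in multiclass form, followed by the standard passage from boosting to compression \citep{freund1995,david2016,montasser2019vc}.

Fix a default classifier.
For each finite sequence $A$ of examples, fix $h_A\in\Hc$ with zero robust loss on $A$; if none exists, let $h_A$ be the default.
Let $u=\lceil CV\rceil$ be the sample size in Thm.~\ref{thm:vc}(i), and let $q=2u$.
For a sequence $W$ of $q$ examples, let $g_W$ be the plurality vote of $h_A$, where $A$ consists of $u$ uniform draws with replacement from the positions of $W$.

Let $\St_0=\{z\in\St:\ell(h,z)=0\}$.
If $\St_0$ is empty, take $I$ empty and let $\rho(I)$ be the default.
Otherwise we claim that
\begin{equation}
\label{eq:weak}
\text{for every distribution $P$ on $\St_0$, some $W\in\St_0^q$ has }\E_{z\sim P}\ell(g_W,z)\le\tfrac14.
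\end{equation}

Fix $W^+=((x_i,y_i))_{i=1}^{q+1}\in\St_0^{q+1}$, and form $A$ by $u$ uniform draws from its positions.
Call $i$ \emph{bad} if some $x_i'\in\U(x_i)$ satisfies $\pr_A(h_A(x_i')\ne y_i)\ge1/4$.
Fix such an $x_i'$ for each bad $i$, and put $x_i'=x_i$ otherwise.
These points do not depend on $A$.
The sets $\{i:h'(x_i')\ne y_i\}$, $h'\in\Hc$, have VC dimension at most $V$, and the set belonging to $h_A$ contains no sampled position.
By Thm.~\ref{thm:vc}(i), its expected relative size is at most $1/16$.
Hence at most a quarter of the positions are bad.

The sample $A$ avoids a given position $i$ with probability at least $1-u/(q+1)>1/2$.
If $i$ is not bad, it follows that
\[
\pr_A\big(h_A(x')\ne y_i\mid A\text{ avoids }i\big)<\tfrac12\qquad\text{for all }x'\in\U(x_i).
\]
Thus the vote built from $W^+$ with position $i$ deleted is robustly correct on $(x_i,y_i)$.
Now draw $W^+\sim P^{q+1}$ and average over $i$.
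This gives $\E_{W\sim P^q}\E_{z\sim P}\ell(g_W,z)\le1/4$, which proves (\ref{eq:weak}).

Give each member of $\St_0$ weight one, and repeat the following $\tau=\lceil7\ln(2M)\rceil$ times.
Choose $W$ by (\ref{eq:weak}) for the normalized weights, and triple the weight of each example on which $g_W$ has robust loss one.
The final total weight is at most $M(3/2)^\tau<3^{\tau/2}$.
So every example of $\St_0$ has loss one in fewer than half of the rounds, and the plurality vote of the $\tau$ classifiers is robustly correct on $\St_0$.
Let $I$ be the concatenation of the chosen sequences, so that $s=q\tau$.
The map $\rho$ splits $I$ into blocks of length $q$ and returns this vote.
\hfill$\square$

\medskip
\textbf{Proof of Lem.~\ref{lem:total}.}
We use the counting argument of \citet{littlestone1986}.
Fix $(\n,J)$ and the positions of the entries of $I$; there are at most $|\mathcal N|(2M)^s$ choices.
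Condition on the examples at these positions, which determine $f$.
The left-hand side of the lemma is the sum of $R_j(f)-(1+\lambda)\ell(f,z)$ over the training examples $z$ of the classes $j\in J$.
The conditioned examples contribute at most $s$.
The others are independent.
By the second inequality of (\ref{eq:mgf}) and Markov's inequality, they contribute more than $(2/\lambda)\ln(1/\delta')$ with probability at most $\delta'$.
Take $\delta'=\delta/(|\mathcal N|(2M)^s)$ and apply a union bound.
\hfill$\square$

\section{Proof of Lem.~\ref{lem:sampler}}
\label{app:sampler}

Consider the rounds that are executed, up to round $T$ or an abort.
Each uses an admissible size vector.
Write $n_{t,j}$ for the sizes used in round $t$, and put $\ell_{t,j}=\ell(f_t,z_{t,j})$ and $R_{t,j}=R_j(f_t)$.
Given all earlier validation draws, $\ell_{t,j}$ has mean $R_{t,j}$.

An \emph{epoch} $e$ of class $j$ is a maximal nonempty interval of executed rounds on which $n_{t,j}$ is constant, and $n_e$ denotes that constant.
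The epoch sizes of a class double, so their sum is at most twice its size in the last executed round.
Summing over all classes gives
\begin{equation}
\label{eq:epochs}
\sum_en_e\le2M.
\end{equation}
An epoch is \emph{complete} if it ends with a doubling.
A complete epoch of class $j$ is \emph{false} if
\[
\sum_{t\in e}\big(\ell_{t,j}-(1+\lambda)R_{t,j}\big)>B(n_e),
\]
and \emph{true} otherwise.
After the doublings of the last executed round, the total size is
\begin{equation}
\label{eq:size}
Kn_0+\sum_{e\text{ true}}n_e+\sum_{e\text{ false}}n_e.
\end{equation}

\textbf{True epochs.}
At the end of a true epoch the counter exceeds $2B(n_e)$.
Subtracting the sum that defines a false epoch gives
$(1+\lambda)\sum_{t\in e}(R_{t,j}-b_{t,j})>B(n_e)\ge\beta/\lambda$.
Hence $\sum_{t\in e}(R_{t,j}-b_{t,j})_+\ge\beta/(2\lambda)$.
Multiply by $n_e$, sum over the true epochs, and use (\ref{eq:budget}) in every round:
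\begin{equation}
\label{eq:true}
\sum_{e\text{ true}}n_e\le\frac{2\lambda}\beta\sum_t\sum_jn_{t,j}(R_{t,j}-b_{t,j})_+
\le\frac{2\lambda T\Gamma}\beta\le\frac{101\,\Gamma\ln K}\epsilon\le\frac M2.
\end{equation}
Here we used $T\le151\ln(K/\delta)/(\lambda\epsilon)$.

\textbf{False epochs.}
For an epoch $e$ of class $j$, put $a_e=\theta n_e$ and
\[
Z_e=\exp\Big(\lambda\sum_{t\in e}\big(\ell_{t,j}-(1+\lambda)R_{t,j}\big)\Big),\qquad
Y_e=\frac{1+a_eZ_e/16}{1+a_e/16},
\]
where the sum runs over the draws made so far in the epoch.
Consider the product of $Y_e$ over the epochs begun so far.
A new factor enters with value one, and its $a_e$ is already determined when it enters.
Each validation draw changes only one factor, whose conditional expectation does not increase, by (\ref{eq:mgf}).
The product is therefore a nonnegative supermartingale starting at one.
With probability at least $1-\delta$, its final value is at most $1/\delta$.

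If $e$ is false, then $Z_e>e^{\beta+a_e}\ge16e^{a_e}$, because $\beta\ge3$.
The numerator of $Y_e$ is then at least $1+a_ee^{a_e}\ge e^{a_e}$.
For every epoch the numerator is at least one, and the denominator is at most $e^{a_e/16}$.
Thus $Y_e\ge\exp(a_e\one[e\text{ false}]-a_e/16)$.
Taking logarithms and using (\ref{eq:epochs}), we get
\begin{equation}
\label{eq:false}
\sum_{e\text{ false}}n_e\le\frac1{16}\sum_en_e+\frac{\ln(1/\delta)}\theta\le\frac M8+\frac M8.
\end{equation}
Since $Kn_0=M/4$, (\ref{eq:true}) and (\ref{eq:false}) show that (\ref{eq:size}) is at most $M$.
So the procedure does not abort.

\textbf{Accuracy.}
A class has at most $\log_2(8K)\le5.8\ln K$ epochs.
The counter increases by at most one per round, so it ends each epoch at a value at most $2B(n_e)+1$.
Using $2\beta+1\le7\beta/3$ and (\ref{eq:epochs}),
\[
\sum_t\big(\ell_{t,j}-(1+\lambda)b_{t,j}\big)\le\frac{5.8(2\beta+1)\ln K+4\theta M}\lambda\le\frac{73\ln(K/\delta)}\lambda.
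\]
Apply the second inequality of (\ref{eq:mgf}) conditionally in each executed round, then Markov's inequality and a union bound.
With probability at least $1-\delta$, every $j$ satisfies
\[
\sum_tR_{t,j}\le(1+\lambda)\sum_t\ell_{t,j}+\frac{2\ln(K/\delta)}\lambda
\le(1+\lambda)^2\sum_tb_{t,j}+\frac{148\ln(K/\delta)}\lambda.
\]
When both events hold, all $T$ rounds are executed, and dividing by $T$ proves the lemma.
\hfill$\square$

\section{Proofs of Props.~\ref{prop:robust}, \ref{prop:clean} and \ref{prop:pure}}
\label{app:upper}

It suffices to prove each guarantee with $\lambda,\epsilon,\delta$ multiplied by absolute constants, since the parameters can then be rescaled.

Fix $h^*\in\Hc$ with $\max_jR_j(h^*)\le\opt+\epsilon$, and suppose $n_0\ge\ln(K/\delta)/(\lambda\epsilon)$.
By (\ref{eq:mgf}), the process $\exp(\lambda\sum_{i\le n}[\ell(h^*,z_i)-(1+\lambda)R_j(h^*)])$ along list $j$ is a nonnegative supermartingale.
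By Ville's maximal inequality, it ever exceeds $K/\delta$ with probability at most $\delta/K$.
So, with probability at least $1-\delta$, every size vector with all $n_j\ge n_0$ satisfies
\begin{equation}
\label{eq:erm}
\min_{h\in\Hc}\max_j\hat R_j(h)\le\max_j\hat R_j(h^*)\le(1+\lambda)(\opt+\epsilon)+\epsilon.
\end{equation}

\textbf{Proof of Prop.~\ref{prop:robust}.}
The training rule runs the base algorithm to obtain $h$, replaces it by $f=\rho(I)$ from Lem.~\ref{lem:compress}, and claims $b_j=(1+\lambda)\hat R_j(f)$.
Then $b_j\le(1+\lambda)\hat R_j(h)$.
Apply Lem.~\ref{lem:total} to all admissible $\n$ and all $J$, so that $|\mathcal N|\le2^{5K}$, and take $J=\{j:R_j(f)>b_j\}$.
With probability at least $1-\delta$, the rule has budget
\[
\Gamma=C\big(V\ln^2(2M)+K+\ln(1/\delta)\big)/\lambda.
\]
For an absolute constant $C_1$, choose
\[
n_0=\Big\lceil C_1\,\frac{VL^2\ln K+K\ln(K/\delta)}{K\lambda\epsilon}\Big\rceil.
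\]
Then $\ln(2M)\le CL+\ln C_1$.
Since also $\ln K\ln(1/\delta)\le K\ln(1/\delta)$, a large enough $C_1$ ensures both $M\ge202\,\Gamma\ln(K)/\epsilon$ and $n_0\ge\ln(K/\delta)/(\lambda\epsilon)$.
The sample size $M+KT$ has the stated order, and Lem.~\ref{lem:sampler} gives
\[
R_j(Q)\le(1+\lambda)^3\frac1T\sum_t\hat R_j^{\St_t}(h_t)+\epsilon.
\]
This is (\ref{eq:main}) after rescaling.
If the base algorithm minimizes the worst-class training error, (\ref{eq:erm}) bounds the right-hand side by $(1+15\lambda)\opt+25\epsilon$.
Together with (\ref{eq:vote}), this proves (\ref{eq:opt}).

For the last statement, take $n=\lceil C_1VL^2/(\lambda\epsilon)\rceil$ examples of each class, minimize the worst-class training error, and compress with $M=Kn$.
Apply Lem.~\ref{lem:total} to this one size vector and the $K$ singletons $J$.
For large $C_1$ it gives $R_j(f)\le(1+\lambda)\hat R_j(f)+\epsilon$ for all $j$.
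Now use (\ref{eq:erm}) with $n_0=n$.
\hfill$\square$

\medskip
\textbf{Proof of Prop.~\ref{prop:clean}.}
Let $\lambda=\epsilon$.
The training rule returns a minimizer $f\in\Hc$ of $\max_j\hat R_j$ and claims $b_j=\hat R_j(f)+\epsilon$.
For admissible $\n$ and $J\subseteq\{1,\dots,K\}$, write $n_J=\sum_{j\in J}n_j$, and put $\kappa=V+K+\ln(1/\delta)$.
Apply Thm.~\ref{thm:vc}(ii) with a union bound over the at most $2^{5K}$ pairs $(\n,J)$.
With probability at least $1-\delta$, all pairs and all $h\in\Hc$ satisfy
\[
\sum_{j\in J}n_j\big(R_j(h)-\hat R_j(h)-\epsilon\big)\le C\sqrt{n_J\kappa}-\epsilon n_J\le\frac{C^2\kappa}{4\epsilon}.
\]
So the rule has budget $\Gamma=\mathcal O(\kappa/\epsilon)$.
Take $n_0=\lceil C_1(V\ln K+K\ln(K/\delta))/(K\epsilon^2)\rceil$ with $C_1$ large.
Then Lem.~\ref{lem:sampler} and (\ref{eq:erm}) apply, and give $\max_jR_j(Q)\le\opt+\mathcal O(\epsilon)$.
The sample size $M+KT$ has the stated order.
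\hfill$\square$

\medskip
\textbf{Proof of Prop.~\ref{prop:pure}.}
For integers $a\ge0$, let $\pi_j(a)$ be the probability that two independent inputs from $\D_j$ lie in the same dyadic cube of side $2^{-a}$.
It decreases to zero, as there are no atoms.
Put $\pi_0=2\epsilon^2/\ln(K/\delta)$, and draw $\lceil\ln(K/\delta)/\pi_0\rceil$ pairs from each distribution.
Let $a$ be the first level at which no sampled pair shares a cube.

Fix $j$, and consider the last level at which $\pi_j>\pi_0$, if there is one.
With probability at least $1-\delta/K$, some pair from $\D_j$ shares a cube at that level.
Hence $\pi_j(a)\le\pi_0$ for all $j$, with probability at least $1-\delta$.

Define $f$ on each cube of level $a$ by an independent draw from $Q$.
Then $R_j(f)$ has mean $R_j(Q)$, and is a sum of independent terms whose squared ranges sum to at most $\pi_j(a)$.
By Hoeffding's inequality, it exceeds $R_j(Q)+\epsilon$ with probability at most $e^{-2\epsilon^2/\pi_0}=\delta/K$.
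A union bound completes the proof.
\hfill$\square$

\section{Proof of Prop.~\ref{prop:det}}
\label{app:det}

Let $k=\lfloor(K-2)/2\rfloor\ge4$ and $N=2^{\lfloor V/2\rfloor}\ge256$, and number the classes $0,\dots,K-1$.
Let $\Phi$ be the standard normal distribution function.
The attack radius $r$, a shift $\mu>0$ and a mass $\alpha\in(0,1]$ are chosen at the end.
Rescaling the space then gives any prescribed positive radius.

\textbf{Distributions.}
Inputs are $(u,z)\in\R\times\R^N$.
On the first axis, fix \emph{sites} at mutual distance at least $2r+1$: a private site for each class, contested sites $o_0,\dots,o_k$, and Gaussian sites $g_1,\dots,g_k$.
Mass at a private or contested site $u$ is uniform on $\{u\}\times\{\|z\|_2\le r\}$.
Mass at a Gaussian site $u$ has first coordinate $u$ and $z\sim\mathcal N(0,I_N)$.

Classes $0$ and $2k+1$ are \emph{guards}, and put mass $\alpha$ at $o_0$ and $o_k$ respectively.
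For $1\le a\le k$, classes $2a-1$ and $2a$ form \emph{pair} $a$.
Both put mass $\alpha/2$ at $g_a$.
Class $2a-1$ also puts mass $\alpha/2$ at $o_{a-1}$, and class $2a$ puts mass $\alpha/2$ at $o_a$.
Thus $o_a$ is shared by classes $2a$ and $2a+1$.
All remaining mass of each class is at its private site.

This is the \emph{null instance}.
In \emph{instance} $(i,s)$, where $1\le i\le k$ and $1\le s\le N$, the Gaussian means of classes $2i-1$ and $2i$ are moved to $-\mu\mathbf e_s$ and $+\mu\mathbf e_s$.

\textbf{Hypotheses.}
The classifier $h_{i,s}$ finds the site nearest to $u$, with a fixed rule for ties, and predicts as follows:
\begin{itemize}
\item at a private site, its owner;
\item at $o_a$, class $2a$ if $a<i$ and class $2a+1$ if $a\ge i$;
\item at $g_a$, class $2a-1$ if $a<i$ and class $2a$ if $a>i$;
\item at $g_i$, class $2i-1$ if $z_s<0$ and class $2i$ otherwise.
\end{itemize}
On $n$ inputs, the predictions depend only on $s$ and on how $i$ compares with at most $n$ site indices.
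There are therefore at most $(2n+1)N$ patterns.
Since $(2V+3)2^{V/2}<2^{V+1}$, the graph dimension is at most $V$.

An attack cannot change the nearest site, and changes $z_s$ by at most $r$.
In instance $(i,s)$, the classifier $h_{i,s}$ has error $\alpha/2$ on each paired class outside pair $i$, and error zero on each unpaired class.
The classes of pair $i$ lose their contested mass and have robust accuracy $\Phi(\mu-r)$ at $g_i$.
Hence
\begin{equation}
\label{eq:yes}
\opt\le\alpha\big(1-\tfrac12\Phi(\mu-r)\big).
\end{equation}

\textbf{A successful output identifies $i$.}
Regard each guard and each pair as a \emph{group}, so that there are $k+2$ groups.
A deterministic classifier $f$ \emph{serves} a group if it labels some center $(o_a,0)$ with a class of that group.
There are only $k+1$ centers, so some group is not served.

Every example at $o_a$ can be perturbed to $(o_a,0)$, because the $\ell_p$ ball contains the $\ell_2$ ball.
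So an unserved group loses all of its contested mass.
In particular, an unserved guard has error at least $\alpha$.

Now let pair $a$ be unserved and unshifted.
One of its two labels is predicted on a subset of $\{g_a\}\times\R^N$ of Gaussian measure at most $1/2$.
The Gaussian isoperimetric inequality \citep{borell1975} states that the Euclidean $r$-neighborhood of a set of measure at least $1/2$ has measure at least $\Phi(r)$.
Applying it to the complement, as in \citet{fawzi2018}, shows that this class has robust accuracy at most $\Phi(-r)$ at $g_a$.
Its total robust error is at least $\alpha(1-\frac12\Phi(-r))$.

Suppose that
\begin{equation}
\label{eq:gap}
c\,\alpha\big(1-\tfrac12\Phi(\mu-r)\big)+\epsilon<\alpha\big(1-\tfrac12\Phi(-r)\big).
\end{equation}
By (\ref{eq:yes}), a successful output in instance $(i,s)$ must serve every group other than pair $i$.
Let $E_i$ be the event that pair $i$ is the only unserved group.
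These events are disjoint and depend only on the output.
Success in instance $(i,s)$ implies $E_i$.

\textbf{Identifying $i$ is expensive.}
Let the learner use at most $m$ examples, of which $m_i$ come from pair $i$.
Write $\pr_0$ for its law on the null instance, and $\pr_i$ for its law on instance $(i,s)$ with $s$ uniform.
Put
\[
t=\Big\lfloor\frac{\ln N}{2\alpha(e^{\mu^2}-1)}\Big\rfloor.
\]
Represent each class by an i.i.d.\ list, and consider the first $t$ entries of the two lists of pair $i$.
Let $\Lambda_s$ be their likelihood ratio between instance $(i,s)$ and the null instance.
An entry contributes a factor $\exp(\pm\mu z_s-\mu^2/2)$ if it lies at $g_i$, and a factor one otherwise.
Therefore $\E_0\Lambda_s\Lambda_{s'}=1$ for $s\ne s'$, and
\[
\E_0\Lambda_s^2=\big(1+\tfrac\alpha2(e^{\mu^2}-1)\big)^{2t}\le\sqrt N.
\]
It follows that $\E_0(\frac1N\sum_s\Lambda_s-1)^2\le N^{-1/2}\le1/16$.
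So the laws of these entries under $\pr_i$ and $\pr_0$ are within total variation distance $1/8$.

The event $E_i\cup\{m_i>t\}$ is determined by these entries, the other lists and the learner's coins: run the learner until it stops or makes request number $t+1$ to pair $i$.
Consequently,
\[
\tfrac23\le\pr_i(E_i)\le\pr_0(E_i)+\pr_0(m_i>t)+\tfrac18.
\]
Sum over $i$, using $\sum_i\pr_0(E_i)\le1$ and $\sum_im_i\le m$.
This gives $13k/24\le1+m/(t+1)$.
As $k\ge4$,
\begin{equation}
\label{eq:lower}
m\ge\frac{k(t+1)}4\ge\frac{k\ln N}{8\alpha(e^{\mu^2}-1)}.
\end{equation}

\textbf{Parameters.}
For $c=1$ and $\epsilon\le1/10$, take $\alpha=1$, $r=1$ and $\mu=10\epsilon$.
The normal density exceeds $0.24$ on $[-1,1]$, so $\frac12(\Phi(\mu-r)-\Phi(-r))>\epsilon$, which is (\ref{eq:gap}).
Since $e^{\mu^2}-1\le200\epsilon^2$, (\ref{eq:lower}) gives $m=\Omega(VK/\epsilon^2)$.

For $1<c<2$ and $\epsilon\le(2-c)/5$, choose $r$ with $\Phi(-r)=(2-c)/6$, and take $\mu=2r$ and $\alpha=5\epsilon/(2-c)$.
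Then
\[
\alpha\big(1-\tfrac12\Phi(-r)\big)-c\,\alpha\big(1-\tfrac12\Phi(r)\big)
=\frac\alpha2\big(2-c-(1+c)\Phi(-r)\big)\ge\frac{\alpha(2-c)}4>\epsilon,
\]
so (\ref{eq:gap}) holds.
Since $\mu$ depends only on $c$, (\ref{eq:lower}) gives $m=\Omega_c(VK/\epsilon)$.
\hfill$\square$

\begin{myrem}
For $c=1$ the proof also works with $r=0$, where the contested regions become atoms.
Thus the atomless assumption in Prop.~\ref{prop:pure} cannot be dropped.
\end{myrem}

\section{Proof of Prop.~\ref{prop:basic}}
\label{app:basic}

Let $k\le K/2$ and $v\le V$ be positive integers, and form $k$ disjoint pairs of classes.
Take a private point for each class, and points $x_{i,u,+}$ and $x_{i,u,-}$ for $i\le k$ and $u\le v$.
Place all points so that their attack balls are disjoint; the hypotheses are constant on these balls.
For $\sigma\in\{+,-\}^v$, the hypothesis $h_\sigma$ labels the private points correctly, gives $x_{i,u,\sigma_u}$ to the first class of pair $i$, and gives $x_{i,u,-\sigma_u}$ to the second.
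There are $2^v$ hypotheses, so the graph dimension is at most $V$.

Let $\Delta=20\epsilon\le1/4$.
Let $w=1/4$ if $c=1$, and $w=0$ if $c>1$.
Each paired class puts mass $w/v$ on each of the $2v$ points of its pair.
In instance $(i,\sigma)$, each class of pair $i$ puts a further mass $\Delta/v$ on each of the $v$ points that $h_\sigma$ gives it.
The remaining mass, which is at least $1/4$, is private.
The worst-class error of $h_\sigma$ is $w$, so $c\cdot\opt\le w$ in both cases.

Let $F$ be the fraction of the $2v$ points of pair $i$ at which the output disagrees with $h_\sigma$, averaged over $Q$.
At each point the two classes together lose mass at least $w/v$, and at least $(w+\Delta)/v$ when there is a disagreement.
So the worst-class error is at least $w+\Delta F$, and success implies $F\le1/20$.
Hence $\E F\le\frac23\cdot\frac1{20}+\frac13=\frac{11}{30}$ on every instance.

Fix $i$, $u$, and the signs other than $\sigma_u$.
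Let $\pr_+$ and $\pr_-$ be the laws of the learner for the two values of $\sigma_u$.
Let $\pr_0$ be its law when the further mass at coordinate $u$ is returned to the private points.
Bounding the KL divergence by the $\chi^2$ divergence, one example from pair $i$ contributes at most
\[
\frac{(\Delta/v)^2}{(w+\Delta)/v}+4(\Delta/v)^2\le\frac{5\Delta^2}{v(w+\Delta)}=:\kappa
\]
to $\mathrm{KL}(\pr_0\|\pr_\pm)$, and other examples contribute nothing.
By the chain rule and Pinsker's inequality, each of $\pr_\pm$ is within total variation distance $\sqrt{\kappa\,\E_0m_i/2}$ of $\pr_0$, where $m_i$ counts the examples from pair $i$.
At $x_{i,u,\pm}$ no prediction agrees with both values of $\sigma_u$.
So the probability of disagreement there, averaged over $\sigma_u$, is at least $\frac12-\sqrt{\kappa\,\E_0m_i/2}$.

The average of $\E_0m_i$ over $i$ is at most $m/k$ in each of three cases: when $k=1$; when $v=1$, since $\pr_0$ then does not depend on $i$; and when the class sizes are fixed.
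In each case, averaging over $(i,\sigma)$ and using Jensen's inequality gives
\[
\frac{11}{30}\ge\frac12-\sqrt{\frac{\kappa m}{2k}},\qquad\text{so}\qquad
m=\Omega\Big(\frac{kv(w+\Delta)}{\Delta^2}\Big)=\Omega\Big(\frac{kv}{\epsilon^a}\Big).
\]
For on-demand sampling, take the better of $(k,v)=(1,V)$ and $(k,v)=(\lfloor K/2\rfloor,1)$.
For fixed class sizes, take $(k,v)=(\lfloor K/2\rfloor,V)$.
\hfill$\square$

\end{document}
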